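\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{B\arabic{Assumption}}
\DeclareMathOperator{\pl}{pl}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}

\title{A direct proof of the oracle property for double penalized order selection in nonlinear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple threshold autoregressive model describes memory in repeated cell adhesion experiments. Its order is selected by a likelihood with two penalties, and the main theorem of Hung (2012) is the oracle property of the resulting estimator. An elementary proof of that theorem is given here. The estimator is written down explicitly, and one identity shows that it is the unique global maximizer. Sparsity, order consistency and asymptotic normality are then read from the formula, uniformly in the threshold and the variance component. Neither an argmin theorem nor a martingale central limit theorem is used. Conditions left implicit in the original statement are made explicit, and examples show that they cannot be dropped.

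\medskip\noindent
\emph{Key words and phrases.} Adaptive Lasso, oracle property, order selection, random effects, threshold autoregression.
\end{abstract}

\section{Introduction}

When a cell is repeatedly brought into contact with a probe, the force needed to separate them may depend on bonds formed in earlier contacts. Hung (2012) described this memory by the multiple threshold autoregressive (MUTARE) model. Its length is estimated by combining an adaptive Lasso penalty with a penalty on the largest active lag. Theorem 2 of that paper states that the procedure has the oracle property [Fan and Li (2001)], uniformly over a shrinking window for the threshold and the variance component.

The published proof, the only one we know, has several stages. It finds the limit of a localized criterion and passes to the minimizer by the argument of Zou (2006), which rests on epi-convergence of convex processes [Knight and Fu (2000)]. It then invokes the martingale central limit theorem, and finally obtains sparsity from the Karush--Kuhn--Tucker conditions. Completing this route takes further work, because the order penalty is not convex and the threshold and variance are held fixed throughout.

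The proof given here starts from the answer. If the support and signs were known, the estimator would solve a linear system. We take that solution and write its advantage over any competitor as a sum of three terms; see (\ref{identity}). The first two are nonnegative. The third is negative only if the last true lag is deleted, and then the first term outweighs it. What remains is to show that the score is asymptotically normal and nearly constant over the window. Both facts are proved directly.

The tools have earlier sources. Constructing a Lasso solution on the true support is the device of Zhao and Yu (2006) and Wainwright (2009). Its uses closest to ours are in Huang, Ma and Zhang (2008) for the adaptive Lasso and Nardi and Rinaldo (2011) for autoregressions. The limits of the adaptive weights are from Zou (2006). For the score we use the innovations form of a Gaussian likelihood [Schweppe (1965)] and the classical stopping argument of martingale limit theory [Hall and Heyde (1980)], which for normal errors yields an exact identity. The observation that a window of width $1/N$ contains only boundedly many data points underlies Chan (1993).

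Section 2 recalls the model and the estimator. Section 3 states the results and compares them with the original theorem. Section 4 concludes.

\section{The nonlinear time series model}

\subsection{Modeling}

There are $n$ subjects, each observed at times $t=1,\ldots,m$, and $N=nm$. For a fixed $k$, the model is
\begin{equation}\label{model}
y_{it}=z_i'\alpha+\beta_0+\sum_{j=1}^k\beta_jy_{i,t-j}\,I[y_{i,t-1}>\tau_0,\ldots,y_{i,t-j}>\tau_0]+\varepsilon_{it}.
\end{equation}
Here $\alpha\sim N(0,\sigma_0^2I_n)$ and the $z_i\in\mathbb R^n$ are known. The case $z_i'\alpha=\alpha_i$ is that of \emph{random intercepts}. The errors are independent centered normal variables, independent of $\alpha$ and the initial values $y_{is}$, $-k<s\le0$. As in Hung (2012), the error variance is known, and we choose units in which it is one.

List the observations subject by subject in time order, and write $r=1,\ldots,N$ for the position of $(i,t)$. The \emph{lag vector} of row $r$ is $(y_{i,t-1},\ldots,y_{i,t-k})'$. Let $X_\tau$ be the $N\times(k+1)$ matrix of regressors in (\ref{model}), formed with threshold $\tau$, and let $Z$ have row $z_i'$ at every $(i,t)$. With $X=X_{\tau_0}$,
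\[
Y=X\beta+u,\qquad u=Z\alpha+\varepsilon\sim N(0,W_0),
\]
where $W_0$ is the value of $W=I+\sigma^2ZZ'$ at $\sigma^2=\sigma_0^2$.

\subsection{Estimation and order selection}

For $b=(b_0,\ldots,b_k)'$, let $\ord(b)$ be the largest $j\ge1$ with $b_j\ne0$, or zero if there is none. The true order is $k_0=\ord(\beta)$. With $\theta=(\tau,\sigma^2)$, the double penalized likelihood is
\begin{align*}
\pl(b,\theta)&=-\log\det W-(Y-X_\tau b)'W^{-1}(Y-X_\tau b)-\pen(b),\\
\pen(b)&=\lambda_1\sum_{j=1}^k\nu_j|b_j|+\lambda_2\ord(b),\qquad\lambda_1,\lambda_2\ge0.
\end{align*}
The weights are $\nu_j=|\tilde\beta_j|^{-\rho}$, where $\rho>0$ and the pilot estimator satisfies $\tilde\beta_j=\beta_j+O_p(N^{-1/2})$ for $j\ge1$. We set $\infty\cdot0=0$.

The subscript $(1)$ refers to the nonzero slopes together with the intercept, which is not penalized. The subscript $(2)$ refers to the zero slopes. Matrices are partitioned accordingly.

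\section{Large sample properties}

The assumptions are listed in Appendix A and the proofs follow them. Limits are taken as $m\to\infty$, with no restriction on how $n$ varies. Let $D=\operatorname{diag}(d,\sqrt N,\ldots,\sqrt N)$, where $d$ is the rate for the intercept; Hung (2012) takes $d=\sqrt N$. Define the information and the score by
\[
G_\theta=D^{-1}X_\tau'W^{-1}X_\tau D^{-1},\qquad S_\theta=D^{-1}X_\tau'W^{-1}(Y-X_\tau\beta),
\]
and write $G_0,S_0$ for their values at $(\tau_0,\sigma_0^2)$. As in the original theorem, $G_0$ is assumed to have a positive definite limit $\Lambda$. For a fixed $\eta>0$, the window is
\[
\Theta=\{\theta:\ |\tau-\tau_0|\le\eta/N,\ |\sigma^2-\sigma_0^2|\le\eta/\sqrt N\}.
\]

\begin{Lemma}\label{clt}
Under Assumptions \ref{B1} and \ref{B2}, $S_0\to_dN(0,\Lambda)$.
\end{Lemma}

\begin{Lemma}\label{window}
Under Assumptions \ref{B1} and \ref{B2}, $\sup_{\theta\in\Theta}(\|G_\theta-\Lambda\|+\|S_\theta-S_0\|)\to_p0$. For random intercepts with $n\to\infty$, the bound $\eta/\sqrt N$ in $\Theta$ may be enlarged to $\eta/\sqrt n$.
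\end{Lemma}

These two lemmas are all that is needed for Theorem 2 of Hung (2012), which we state as follows.

\begin{Theorem}\label{main}
Let Assumptions \ref{B1} and \ref{B2} hold, and let $\lambda_1/\sqrt N\to0$, $\lambda_1N^{(\rho-1)/2}\to\infty$ and $\lambda_2/N\to0$.
\begin{enumerate}
\item[(i)] With probability tending to one, simultaneously for all $\theta\in\Theta$, the function $\pl(\cdot,\theta)$ has a unique global maximizer $\hat\beta(\theta)$, and $\hat\beta_{(2)}(\theta)=0$ and $\ord(\hat\beta(\theta))=k_0$.
\item[(ii)] With $\zeta=\Lambda_{11}^{-1}S_{0,(1)}$,
\[
\sup_{\theta\in\Theta}\bigl\|D_{11}(\hat\beta_{(1)}(\theta)-\beta_{(1)})-\zeta\bigr\|\to_p0,\qquad\zeta\to_dN(0,\Lambda_{11}^{-1}).
\]
\end{enumerate}
For random intercepts with $n\to\infty$, both conclusions hold on the enlarged window.
\end{Theorem}

By (ii), the coordinatewise supremum of $D_{11}(\hat\beta_{(1)}(\theta)-\beta_{(1)})$ over $\Theta$ tends in distribution to $N(0,\Lambda_{11}^{-1})$. For $d=\sqrt N$ this is the original assertion. The words ``with probability 1'' in the original part (i) mean with probability tending to one, as its proof shows.

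The original statement has no condition on $\lambda_2$, but one is needed. If $\ord(b)\ge1$, then $\pl(0,\theta)-\pl(b,\theta)\ge\lambda_2-\|Y\|^2$, and $\|Y\|^2=O_p(N)$. So when $\lambda_2/N\to\infty$ every slope is estimated as zero, and (ii) fails if $k_0\ge1$. Our proof works whenever $\lambda_2\le cN$ for a small enough constant $c$, so $N$ is exactly the critical order. The other hypotheses are compared with the original ones in Appendix A.

Like the original theorem, Theorem \ref{main} concerns values of $\theta$ in a window. The following supplement shows that the estimates do fall in the enlarged window, so that nothing need be borrowed from Lemma 1 or Theorem 1 of Hung (2012). It plays no part in the proof of Theorem \ref{main}.

\begin{Theorem}\label{joint}
Consider random intercepts and zero initial values, under Assumptions \ref{B1} and \ref{B3}. Let $n,m\to\infty$, $\lambda_1/\sqrt N\to0$ and $\lambda_2/N\to0$. Any maximizer of $\pl$ over all $b\in\mathbb R^{k+1}$, $\tau\in\mathbb R$ and $\sigma^2\ge0$ satisfies
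\[
\hat\tau-\tau_0=O_p(N^{-1}),\qquad\hat\sigma^2-\sigma_0^2=O_p(n^{-1/2}),\qquad\hat\beta_j-\beta_j=O_p(N^{-1/2}),\quad j\ge1.
\]
\end{Theorem}

The choice $\lambda_1=\lambda_2=0$ is allowed here, so the maximum likelihood estimator is a valid pilot. When the hypotheses of both theorems hold, taking $\eta$ large gives (i) and (ii) for the joint maximizer. The same is true when $\tau$ and $\sigma^2$ are estimated from the unpenalized likelihood.

\section{Summary and concluding remarks}

With probability tending to one, the double penalized estimator is given by the explicit formula (\ref{candidate}), and the oracle property follows from that formula. The formula does not contain $\lambda_2$. Thus, for every $\lambda_2=o(N)$, the estimator coincides with the adaptive Lasso with probability tending to one. Any gain from the order penalty must be sought in finite samples or for coefficients that shrink with $N$.

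\appendix

\section{Assumptions}

Throughout, $c$ and $C$ are positive constants not depending on $n$ or $m$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

\begin{Assumption}\label{B1}
We have $\sigma_0^2>0$ and $Ey_{it}^2\le C$ for all $i$ and $t>-k$. The initial values are independent of $Z\alpha$. Either they are all zero, or each satisfies $P(|y_{is}-\tau_0|\le w)\le Cw$ for all $w>0$.
\end{Assumption}

\begin{Assumption}\label{B2}
For some nonrandom $d=d_{n,m}>0$, $G_0\to_p\Lambda$, a positive definite matrix.
\end{Assumption}

\begin{Assumption}\label{B3}
The regression function is discontinuous; equivalently, $\beta_1\tau_0\ne0$ or $k_0\ge2$.
\end{Assumption}

Assumption \ref{B3} corresponds to Assumption A2 of Hung (2012) and is used only for Theorem \ref{joint}.

Assumption \ref{B2} with $d=\sqrt N$ is the original condition on $\Lambda$. We allow other $d$ because, for random intercepts, the information for $\beta_0$ is $N/(1+m\sigma_0^2)$, so the correct rate is $d=\sqrt n$. In that case the other entries in the first row of $G_0$ are $O_p(m^{-1/2})$. Hence $\Lambda$ is block diagonal, and the limit law of the slopes is unaffected.

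Assumption \ref{B1} replaces A1, A3 and A4 of that paper, and follows from them when they are read literally. A1 asks for a stationary ergodic process with finite variance. Then $u_{it}$ is ergodic, so its long-run average $z_i'\alpha$ is constant and independence is trivial. By stationarity the initial values have the bounded density of $y_{i1}$. Finally, A3 excludes $\sigma_0^2=0$ unless $Z=0$, when $\sigma_0^2$ is immaterial.

Unlike A1, Assumption \ref{B1} admits nondegenerate random effects. Its independence condition is what makes the unpenalized criterion a likelihood. In Theorem \ref{main} that condition is used only for Lemma \ref{clt}, so the theorem extends to any start for which the conclusion of that lemma holds.

One might instead read A1 conditionally on $\alpha$. The theorem is then false without a restriction on $n$ and $m$, as the next example shows. For the role of initial values in linear panels, see Hahn, Kuersteiner and Cho (2004) and Hsiao and Zhou (2018).

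\medskip\noindent\emph{Example.}
Take random intercepts, $k=1$, $\beta=(0,1/2)'$ and $\tau_0=\sigma_0^2=1$. Put $f(y)=yI[y>1]$. For one subject, start $y_t=u_t+f(y_{t-1})/2$ from zero further and further in the past. The increasing limit is stationary and ergodic given $\alpha$, has all moments, and is nondecreasing in every $u_s$.

Let $v=W_0^{-1}u$. The covariance of $v_t$ with $u_s$ is zero for $1\le s<t$ and is $1/(1+m)$ for $s\le0$. Regressing these normal variables on $v_t$ shows that any square integrable nondecreasing function of $(u_s)_{s<t}$ has nonnegative covariance with $v_t$. Apply this to $f(y_{t-1})$ for $t\ge2$, and to $f(y_0)-(u_0-1)^+$ for $t=1$. It gives
\[
E\sum_{t=1}^mf(y_{t-1})v_t\ge E(u_0-1)^+v_1=\frac{P(u_0>1)}{1+m}.
\]
The sum has variance $O(m^2)$ and subjects are independent. For $n=m^5$, the slope entry of $S_0$ therefore has mean at least $cm$ and variance $O(m)$, so it diverges. But $G_0=O_p(1)$ for $d=\sqrt n$, so (ii) and the first-order condition for $b_1$ would make that entry $O_p(1)$. Thus (ii) fails.

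\section{Proof of Lemma \ref{clt}}

Write $W_0=LL'$ with $L$ lower triangular. The entries of $e=L^{-1}u$ are independent standard normal variables, independent of the initial values. Row $r$ of $X$ is \emph{predictable}: it is a function of the initial values and $e_1,\ldots,e_{r-1}$. Since $L^{-1}$ is lower triangular, so is row $r$ of $L^{-1}X$.

Fix $a\in\mathbb R^{k+1}$ and put $x=L^{-1}XD^{-1}a$ and $s=a'\Lambda a$. Then $a'S_0=x'e$ and $\|x\|^2=a'G_0a\to_ps$. The variables $\bar x_r=x_rI[x_1^2+\cdots+x_r^2\le s+1]$ are predictable, $\|\bar x\|^2\le s+1$, and $P(\bar x=x)\to1$. Integrating out $e_N,\ldots,e_1$ in turn gives
\[
E\exp(\mathrm i\,\bar x'e+\|\bar x\|^2/2)=1.
\]
By bounded convergence we may replace $\|\bar x\|^2$ by $s$, with error $o(1)$. Hence $E\exp(\mathrm i\,a'S_0)\to\exp(-s/2)$. \qed

\section{Proof of Lemma \ref{window}}

Let $P$ be the projection that averages within subjects, and let $Q=I-P$. Since $PZ=Z$, the matrix $W\ge I$ commutes with $P$, and $W^{-1}=Q+W^{-1}P$. Put
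\[
\Delta=X_\tau-X,\qquad v=W_0^{-1}u,\qquad V_\tau=W_0^{-1/2}X_\tau D^{-1}.
\]

\emph{Moving the threshold.} A row of $\Delta$ vanishes unless one of its lags is within $\eta/N$ of $\tau_0$. Initial values may be ignored. If they are zero, the regressors involving them vanish for every $\tau$. Otherwise, the probability that any of them is this close to $\tau_0$ is $O(n/N)=o(1)$. For $r=(i,t)$ define
\[
B_r=1+|z_i'\alpha|+\sum_{l=1}^k(|y_{i,t-l}|+|\varepsilon_{i,t+l}|),
\]
omitting errors after time $m$. Then $EB_r^2\le C$, because $E(z_i'\alpha)^2\le Eu_{i1}^2\le C$. By (\ref{model}), if $|y_r-\tau_0|\le1$, every lag vector containing $y_r$ has norm at most $CB_r$. Also, $\varepsilon_r$ is independent of $B_r$, $\alpha$ and the past, so
\begin{equation}\label{density}
P(|y_r-\tau_0|\le w\mid B_r,\alpha,\text{past})\le w.
\end{equation}
The norms of all affected lag vectors thus sum to at most $T=C\sum_rB_rI[|y_r-\tau_0|\le\eta/N]$, and $ET=O(1)$. Uniformly over the window,
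\begin{equation}\label{sparse}
\|\Delta\|\le T,\qquad\|X'\Delta\|\le T(1+T),\qquad\|P\Delta\|\le T/\sqrt m.
\end{equation}

Take $\sigma^2=\sigma_0^2$. The intercept column of $\Delta$ is zero, so $\|V_\tau-V_{\tau_0}\|\le T/\sqrt N$ and $G_\theta=V_\tau'V_\tau\to_p\Lambda$ uniformly. Since $Q$ annihilates the intercept column of $X$,
\[
S_\theta-S_0=N^{-1/2}\Delta'(v-W_0^{-1}\Delta\beta)-N^{-1/2}(X'\Delta-X'P\Delta)\beta-V_{\tau_0}'W_0^{-1/2}P\Delta\beta.
\]
The entries of $v$ are centered normal with variance at most one, so $\max|v_r|\le(\sum v_r^4)^{1/4}=O_p(N^{1/4})$. Also $\|X\|=O_p(\sqrt N)$. By (\ref{sparse}), the display is $O_p(N^{-1/4}+m^{-1/2})$ uniformly.

\emph{Moving the variance.} Let $\Gamma=W_0^{1/2}W^{-1}W_0^{1/2}-I$. Then $\Gamma=P\Gamma P$. Its eigenvalues are $(\sigma_0^2-\sigma^2)\mu/(1+\sigma^2\mu)$, where $\mu$ runs over those of $ZZ'$, so its operator norm is $O(|\sigma^2-\sigma_0^2|)$. Passing from $\sigma_0^2$ to $\sigma^2$ changes $G_\theta$ by $V_\tau'\Gamma V_\tau=o_p(1)$, and changes $S_\theta$ by
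\[
(PV_\tau)'\,\Gamma\,PW_0^{-1/2}(u-\Delta\beta).
\]
Since $\|PW_0^{-1/2}u\|^2\sim\chi_n^2$, this is $O_p(\sqrt n\,|\sigma^2-\sigma_0^2|)=O_p(m^{-1/2})$ on $\Theta$.

For random intercepts, $W^{-1}=Q+\kappa P$ with $\kappa=1/(1+m\sigma^2)$; let $\kappa_0$ be the true value. The slope columns of $PV_\tau$ now have norm $O_p(m^{-1/2})$. So the slope entries of $S_\theta$ change by $O_p(m^{-1/2})$ even on the enlarged window. The intercept entry is multiplied by $\kappa/\kappa_0\to1$. \qed

\section{Proof of Theorem \ref{main}}

We drop the subscript $\theta$; by Lemma \ref{window}, all estimates below are uniform over the window. Put $\gamma=D(b-\beta)$, $\omega_0=0$ and $\omega_j=\lambda_1\nu_j/(2\sqrt N)$ for $j\ge1$. Up to a term free of $b$,
\[
-\pl(b)=\gamma'G\gamma-2\gamma'S+2\sqrt N\sum_{j=1}^k\omega_j|b_j|+\lambda_2\ord(b).
\]
For a nonzero slope, $\omega_j\to_p0$. For a zero slope, $\omega_j=\frac12\lambda_1N^{(\rho-1)/2}|\sqrt N\tilde\beta_j|^{-\rho}\to_p\infty$.

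Define the candidate $b^*=\beta+D^{-1}\gamma^*$ by
\begin{equation}\label{candidate}
\gamma^*_{(1)}=G_{11}^{-1}\{S_{(1)}-(\omega_j\sgn\beta_j)_{(1)}\},\qquad\gamma^*_{(2)}=0,
\end{equation}
and let $q=S-G\gamma^*$. By Lemmas \ref{clt} and \ref{window}, $\gamma^*_{(1)}=\zeta+o_p(1)$, $\zeta\to_dN(0,\Lambda_{11}^{-1})$ and $q=O_p(1)$. By construction, $q_j=\omega_j\sgn\beta_j$ in block $(1)$; in particular $q_0=0$.

With probability tending to one, therefore, $G\ge\Lambda/2$, $b_j^*/\beta_j\ge1/2$ for the nonzero slopes, and $|q_j|\le\omega_j$ for all $j$. On this event $\ord(b^*)=k_0$ and $q_jb_j^*=\omega_j|b_j^*|$ for every $j$. Expanding the quadratic about $\gamma^*$ gives, for every $b$,
\begin{equation}\label{identity}
\pl(b^*)-\pl(b)=(\gamma-\gamma^*)'G(\gamma-\gamma^*)+2\sqrt N\sum_{j=1}^k(\omega_j|b_j|-q_jb_j)+\lambda_2\{\ord(b)-k_0\}.
\end{equation}
The first term is positive for $b\ne b^*$, and the second is nonnegative. The third can be negative only if $k_0\ge1$ and $b_{k_0}=0$. In that case the first term is at least $\lambda_{\min}(\Lambda)N\beta_{k_0}^2/8$, which exceeds $k\lambda_2$ for large $N$. So $b^*$ is the unique global maximizer, and (i) and (ii) follow. \qed

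\section{Proof of Theorem \ref{joint}}

We compare the criterion at the estimate and at the truth, as in Chan (1993) and Lee, Seo and Shin (2016). The intercept and the variance are profiled out, so in this appendix $b$, $\beta$, $X_\tau$ and $\Delta$ contain only the slopes. Put
\[
\delta=X_\tau b-X\beta,\qquad w=\min(|\tau-\tau_0|,1),\qquad R=1+N\|b-\beta\|^2+Nw.
\]
The symbol $\lesssim$ denotes an inequality up to an $O_p(1)$ factor not depending on $(b,\tau)$. Let $P_c$ be $P$ minus the projection on constants. The estimate minimizes
\[
F(b,\tau)=\|Q(u-\delta)\|^2+g(\|P_c(u-\delta)\|)+\pen(b),\qquad g(s)=\min_{0<\kappa\le1}(\kappa s^2-n\log\kappa).
\]
Here $g\ge0$, and for $s^2\ge n$ we have $g(s)=n+n\log(s^2/n)$, attained at $\kappa=n/s^2$. For $s_0=\|P_cu\|$ we have $\kappa_0s_0^2\sim\chi^2_{n-1}$, so
\begin{equation}\label{szero}
s_0^2/n=(1+m\sigma_0^2)\{1+O_p(n^{-1/2})\},\qquad g(s_0)=O_p(n\log m)=o_p(N).
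\end{equation}
We show that $R=O_p(1)$ at the estimate by means of three claims.

\begin{Claim}\label{size}
We have $\|\Delta\|^2\lesssim1+Nw$, and hence $\|\delta\|^2\lesssim R$. For each fixed $M>\tau_0$, we have $R\lesssim1+\|Q\delta\|^2$ on $\{\tau\le M\}$.
\end{Claim}

\noindent\emph{Verification of Claim \ref{size}.}
Let $\mathcal G_r$ be generated by $\alpha$ and the first $r$ errors. If $\xi_r$ is $\mathcal G_{r+2k}$-measurable, the variables $\xi_r-E(\xi_r\mid\mathcal G_{r-1})$ are uncorrelated at distances above $2k$. Thus
\begin{equation}\label{count}
E\Bigl[\sum_r\{\xi_r-E(\xi_r\mid\mathcal G_{r-1})\}\Bigr]^2\le C\sum_rE\xi_r^2.
\end{equation}

For the upper bound, fix $K$. For $1\le2^j\le N$ take $\xi_r=B_r^2I[B_r^2\le K2^j,\ |y_r-\tau_0|\le2^j/N]$. By (\ref{density}), the truncation at $K2^j$ removes some term, for some $j$, with probability at most
\[
N^{-1}\sum_{r,j}2^jP(B_r^2>K2^j)\le C/K.
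\]
The conditional means sum to at most $2^jN^{-1}\sum_rE(B_r^2\mid\mathcal G_{r-1})\lesssim2^j$. By (\ref{count}), the centered sums $A_j$ satisfy
\[
\sum_j4^{-j}EA_j^2\le CN^{-1}\sum_{r,j}2^{-j}E\bigl(B_r^4I[B_r^2\le K2^j]\bigr)\le CK.
\]
So $\|\Delta\|^2\lesssim1+Nw$ for $w\le1/2$. For larger $w$, and for the bound on $\delta=X_\tau(b-\beta)+\Delta\beta$, use $\sup_\tau\|X_\tau\|^2=O_p(N)$.

For the lower bound, cut the first $m-1$ observations of each subject into blocks of length $2k$, discarding any remainder. A block supplies the lag vectors $h,\bar h$ of two rows. Viewing an entry of $\delta$ as a function of its lag vector,
\begin{equation}\label{pairs}
\|Q\delta\|^2\ge\tfrac12\sum_{\text{blocks}}\{\delta(h)-\delta(\bar h)\}^2.
\end{equation}
By Markov's inequality, outside an event of probability $C/K^2$, at least half the blocks have $\alpha_i$ and the $k$ preceding observations bounded by $K$ in absolute value. The conditional density of such a block is bounded below on any fixed bounded set, and that of every block is at most one. Hence, by (\ref{count}), a box of volume $p$ in that set contains at least $cNp$ blocks, except with further probability $C/(Np)$. These constants depend on $K$ and the set. We apply this count to two families of boxes.

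First, let $U_0\subset(M,\infty)^k$ be a cube of side $1/(2k)$. Take $\bar h$ in $U_0$ and $h$ in its unit translate along coordinate $j$. Then $\delta(h)-\delta(\bar h)=(b-\beta)'(h-\bar h)$. For the $j$ maximizing $|b_j-\beta_j|$, this has modulus at least $|b_j-\beta_j|/2$. These $k$ boxes give
\begin{equation}\label{slopes}
N\|b-\beta\|^2\lesssim\|Q\delta\|^2.
\end{equation}

Second, Assumption \ref{B3} provides a bounded box $U\subset(\tau_0,\infty)^{k-1}$ and $c_0,w_0\in(0,1)$ such that $|\beta'h|\ge c_0$ whenever $|h_1-\tau_0|\le w_0$ and $(h_2,\ldots,h_k)\in U$. Take $\bar h\in U_0$, $(h_2,\ldots,h_k)\in U$, and $h_1$ strictly between $\tau_0$ and $\tau_0\pm2^j/N$, where $2^{j_0}\le2^j\le Nw_0$. Except with probability $C2^{-j_0}$, every such box contains at least $c2^j$ blocks. When $h_1$ lies between $\tau_0$ and $\tau$, the value $\delta(h)$ is $-\beta'h$ or $b'h$, so
\[
|\delta(h)-\delta(\bar h)|\ge c_0-C\|b-\beta\|.
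\]
If the right side is at least $c_0/2$, then (\ref{pairs}) gives $Nw\lesssim1+\|Q\delta\|^2$. Otherwise (\ref{slopes}) gives the same bound, since $w\le1$.

\begin{Claim}\label{noise}
For every $a>0$, $\sup_\tau(\|\Delta'v\|-aNw)=O_p(1)$.
\end{Claim}

\noindent\emph{Verification of Claim \ref{noise}.}
Let $x$ be a column of $\Delta$ for a fixed $\tau$. As in Appendix B, $x'v=(L^{-1}x)'e$ has predictable coefficients, and $\|L^{-1}x\|\le\|x\|$. Hence $E\exp(\pm sx'v-s^2\|x\|^2/2)\le1$ for each $s>0$. Sum these bounds with weights $(1+|j|)^{-2}$ over the grid $\tau_j=\tau_0+\psi j^{1/3}/N$, $j\in\mathbb Z$, where $\psi>0$ is small. Simultaneously at all grid points,
\[
|x'v|\le s\|x\|^2/2+\{2\log(1+|j|)+O_p(1)\}/s.
\]
Conditional densities are at most one, so some cell of the grid contains two observations with probability at most $N^2\sum_j(\tau_{j+1}-\tau_j)^2\le C\psi^2$. If none does, $X_\tau$ equals its value at an endpoint of the cell containing $\tau$. Since $\max|y_r|=O_p(\sqrt N)$, only $|\tau-\tau_0|\le N$ need be considered, and then $\log(1+|j|)\le C_\psi\log(2+Nw)$. Now use Claim \ref{size} and take $s$ small.

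\begin{Claim}\label{far}
$\lim_{M\to\infty}\limsup_{n,m}P(\hat\tau>M)=0$.
\end{Claim}

\noindent\emph{Verification of Claim \ref{far}.}
Keep only the rows with $y_{i,t-1}\le M$. Let $I_M$ select these rows, let $P_M$ average over them within subjects, and put $Q_M=I_M-P_M$. For $\tau>M$, the matrix $X_\tau$ vanishes on the kept rows, so $F(b,\tau)\ge\|Q_M(\varepsilon+X\beta)\|^2$.

Whether a row is kept is decided by the past. Hence $(X\beta)'I_M\varepsilon=O_p(\sqrt N)$, and the kept errors of a subject form an initial segment of an independent standard normal sequence. Each subject thus contributes to $\|P_M\varepsilon\|^2$ at most a maximum of $m$ variables with law $\chi_1^2$. So $\|P_M\varepsilon\|^2=O_p(n\log m)=o_p(N)$, and expanding the square gives
\[
\inf_{b,\,\tau>M}F(b,\tau)\ge N-\|(I-I_M)\varepsilon\|^2+\|Q_MX\beta\|^2-o_p(N).
\]
Here $E\|(I-I_M)\varepsilon\|^2\le CN/M^2$. Count the blocks with $h\in(\tau_0,\tau_0+w_0)\times U$ and $\bar h\in(\tau_0-1,\tau_0)^k$. As in (\ref{pairs}), $\|Q_MX\beta\|^2\ge cN$ with probability as near one as desired, where $c$ does not depend on $M>\tau_0+1$. Since $F(\beta,\tau_0)\le N+o_p(N)$ by (\ref{szero}), the claim follows.

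\medskip
It remains to compare the two values of $F$. Put $s=\|P_c(u-\delta)\|$ and $\ell=s/s_0-1$. On the event $s_0^2\ge4n$, whose probability tends to one,
\[
g(s)-g(s_0)\ge2n\ell-4g(s_0)\ell^2.
\]
This follows from $\log(1+\ell)\ge\ell-\ell^2$ when $\ell\ge-1/2$, and from $g\ge0$ otherwise. Moreover, $|\ell|\le\|\delta\|/s_0$, and $\ell\ge-\delta'P_cu/s_0^2$ by convexity of the norm. From (\ref{szero}) and $\kappa_0\|(P-P_c)u\|^2\sim\chi_1^2$,
\[
\|(n/s_0^2)P_cu-\kappa_0Pu\|=O_p(m^{-1/2}),\qquad g(s_0)/s_0^2=o_p(1).
\]
Also $\pen(\beta)-\pen(b)\le o_p(1)R$. Indeed, $\lambda_1\nu_j=o_p(\sqrt N)$ for the nonzero slopes, and $\ord(b)<k_0$ forces $R\ge N\beta_{k_0}^2$. Since $v=Qu+\kappa_0Pu$ and $\|\delta\|^2\lesssim R$, these bounds give, uniformly,
\[
F(b,\tau)-F(\beta,\tau_0)\ge\|Q\delta\|^2-2\delta'v-o_p(1)R.
\]

Write $\delta'v=(b-\beta)'X'v+b'\Delta'v$. Predictability gives $E\|X'v\|^2\le E\|X\|^2\le CN$. Since $\|b\|\le C\sqrt R$ and $\|b\|Nw\le CR$, Claim \ref{noise} yields $|\delta'v|\le CaR+O_p(1)\sqrt R$. At the estimate, Claims \ref{size} and \ref{far} therefore give
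\[
R\lesssim1+\|Q\delta\|^2\le\{Ca+o_p(1)\}R+O_p(1)\sqrt R,
\]
where the factor hidden in $\lesssim$ does not depend on $a$. Taking $a$ small shows that $R=O_p(1)$, which proves the rates for the threshold and the slopes. Finally, $\|\delta\|=O_p(1)$ at the estimate, so $1+m\hat\sigma^2=\{s_0+O_p(1)\}^2/n$. The rate for $\hat\sigma^2$ follows from (\ref{szero}). \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Chan, K. S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \emph{Ann. Statist.} \textbf{21} 520--533.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{96} 1348--1360.

Hahn, J., Kuersteiner, G. and Cho, M. H. (2004). Asymptotic distribution of misspecified random effects estimator for a dynamic panel model with fixed effects when both $n$ and $T$ are large. \emph{Econom. Lett.} \textbf{84} 117--125.

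Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

Hsiao, C. and Zhou, Q. (2018). Incidental parameters, initial conditions and sample size in statistical inference for dynamic panel data models. \emph{J. Econometrics} \textbf{207} 114--128.

Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. \emph{Statist. Sinica} \textbf{18} 1603--1618.

Hung, Y. (2012). Order selection in nonlinear time series models with application to the study of cell memory. \emph{Ann. Appl. Stat.} \textbf{6} 1256--1279.

Knight, K. and Fu, W. (2000). Asymptotics for Lasso-type estimators. \emph{Ann. Statist.} \textbf{28} 1356--1378.

Lee, S., Seo, M. H. and Shin, Y. (2016). The Lasso for high dimensional regression with a possible change point. \emph{J. R. Stat. Soc. Ser. B} \textbf{78} 193--210.

Nardi, Y. and Rinaldo, A. (2011). Autoregressive process modeling via the Lasso procedure. \emph{J. Multivariate Anal.} \textbf{102} 528--549.

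Schweppe, F. C. (1965). Evaluation of likelihood functions for Gaussian signals. \emph{IEEE Trans. Inform. Theory} \textbf{11} 61--70.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} \textbf{55} 2183--2202.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} \textbf{7} 2541--2563.

Zou, H. (2006). The adaptive Lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} \textbf{101} 1418--1429.

\endgroup
\end{document}
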